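# The size and accuracy of linear recurrence relations for the multinomial normalized maximum likelihood with a minimum cluster size

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ points are divided into $k$ non-empty clusters, the normalizing sum of the multinomial normalized maximum likelihood (NML) distribution obeys a three-term recurrence relation in $k$ with coefficients of degree one. We show that nothing comparable exists if a fixed, finite, non-empty set of positive cluster sizes is forbidden, for example if singletons are excluded. Let $r$ be the least allowed size, and fix $0<\alpha<\beta<1/r$. For each single $n$, a homogeneous linear recurrence of order $s$ with polynomial coefficients of degree $d$ can hold for $\alpha n\le k\le\beta n$ only if $N=(s+1)(d+1)=\Omega(n)$. Plain interpolation attains this bound up to a constant factor. We also determine how accurate a shorter relation can be. If $s,d\ge1$ and $N$ is at most a small constant times $n$, the least possible residual, relative to the largest terms of the relation in this range, lies between $\nu^{-KN}$ and $K\nu^{-cN}$. Here $\nu=1+\min(s,d)$, and $c,K>0$ do not depend on $n$, $s$ or $d$.

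## 1. Introduction

In minimum description length clustering, the number of clusters is chosen by comparing code lengths. An NML code length contains a normalizing sum over all admissible data, and this sum is needed for every candidate number of clusters $k$. Recurrence relations in $k$ are the usual tool for computing it.

Kontkanen and Myllymäki [1] found such a relation for the multinomial model class with empty clusters allowed. Luosto, Kontkanen and Luosto [2] showed that an equally short relation holds when empty clusters are excluded:

$$k\,C_1(k+2,n)+2k\,C_1(k+1,n)+(k-n)\,C_1(k,n)=0. \tag{1}$$

The same formula appears in the earlier work of Nicorici, Yli-Harja and Astola [3].

Applications often call for a stronger restriction. A Gaussian cluster with unknown mean and variance, for instance, has no maximum likelihood parameters unless it contains two points. One might hope that a minimum cluster size merely makes (1) somewhat longer. We prove that the number of coefficients jumps from six to $\Theta(n)$, which is the order needed for an arbitrary table of the same length. The bound holds for every division of the coefficients between order and degree. It also holds if the relation is designed for one value of $n$ and is required only on an interval containing a fixed fraction of the values of $k$. It follows from upper and lower bounds for the error of approximate relations, and these agree up to a constant in the exponent.

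The closest negative result known to us is that of Mononen and Myllymäki [4], who rule out a generic homogeneous linear recurrence over the data size for the unrestricted sum. That result, like the usual proofs of non-holonomicity [5], concerns infinite sequences. Here the sequence has finite support for every $n$, so recurrences always exist and the question is their size. Trade-offs between order and degree have been studied for hypergeometric sums in [6].

We use the auxiliary function method of transcendence theory. The idea of controlling an exponential polynomial by its growth between two discs is taken from Tijdeman [7]. The shape of our error bounds has a precedent in the estimate $\exp(\frac12m^2\log m+O(m^2))$ of Coman and Poletsky [8] for polynomials of degree $m$ in $z$ and $e^z$.

Section 2 introduces the normalizing sum, and Section 3 defines the size and the error of a relation. Accurate relations are constructed in Section 4, and the lower bound is proved in Section 5. Section 6 discusses the scope of the results.

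## 2. The NML with restricted cluster sizes

Throughout, $E$ is a finite, non-empty set of positive integers, $A=\{1,2,\dots\}\setminus E$ is the set of allowed cluster sizes, and $r=\min A$. A minimum cluster size $r\ge2$ corresponds to $E=\{1,\dots,r-1\}$. The NML probability of a label sequence with cluster sizes $m_1,\dots,m_k\in A$ is $\prod_i(m_i/n)^{m_i}/C_A(k,n)$, where

$$C_A(k,n)=\frac{n!}{n^n}\sum_{\substack{m_1+\dots+m_k=n\\ m_1,\dots,m_k\in A}}\ \prod_{i=1}^k\frac{m_i^{m_i}}{m_i!}. \tag{2}$$

Let $T(z)=\sum_{m\ge1}m^{m-1}z^m/m!$ and $B(z)=\sum_{m\ge0}m^mz^m/m!$, and write $\theta=z\,d/dz$. For $|z|<1/e$ we have $|T|<1$, $z=Te^{-T}$, $B=1/(1-T)$ and $\theta T=B-1$; see [2]. Hence $\theta B=B^3-B^2$. Put

$$P(z)=1+\sum_{m\in E}\frac{m^m}{m!}z^m,\qquad F=B-P,\qquad S(k,n)=[z^n]F^k=\frac{n^n}{n!}C_A(k,n). \tag{3}$$

Since $A$ contains two consecutive integers, for $x$ in any compact subset of $(0,1/e)$ there is a uniform bound

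$$|F(xe^{\mathrm i\tau})|\le F(x)e^{-c\tau^2}\qquad(|\tau|\le\pi) \tag{4}$$

with $c>0$. On $(0,1/e)$ the function $\theta F/F$ has a positive derivative and increases from $r$ to $\infty$. For $0<\kappa<1/r$, let $x_\kappa$ be the solution of $\kappa\,\theta F=F$. It minimizes $F(x)^\kappa/x$. The saddle point theorem for large powers [9, Theorem VIII.8], applied to $F/z^r$, gives

$$S(k,n)\asymp n^{-1/2}F(x_\kappa)^kx_\kappa^{-n},\qquad \kappa=k/n, \tag{5}$$

for large $n$, uniformly when $\kappa$ stays in a compact subset of $(0,1/r)$. In particular, $S(k+1,n)\asymp S(k,n)$ there.

## 3. Exact and approximate recurrence relations

Fix $0<\alpha<\beta<1/r$, and let $W$ be the set of integers in $[\alpha n,\beta n]$. A *relation of type $(s,d)$* is a tuple $p=(p_0,\dots,p_s)$ of complex polynomials of degree at most $d$, not all zero. The polynomials may depend on $n$ in any way. The relation is *exact at $k$* if

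$$\sum_{i=0}^sp_i(k)\,C_A(k+i,n)=0. \tag{6}$$

Its *size* is the number of coefficients, $N=(s+1)(d+1)$. Its *error* is

$$\varepsilon(p)=\frac{\max_{k\in W}\big|\sum_ip_i(k)C_A(k+i,n)\big|\big/C_A(k,n)}{\max_{k\in W}\sum_i|p_i(k)|\,C_A(k+i,n)\big/C_A(k,n)}. \tag{7}$$

Clearly $C_A$ can be replaced by $S$ in (6) and (7). If at every $k\in W$ the modulus of the sum in (6) is at most $\epsilon$ times the sum of the moduli of its terms, then $\varepsilon(p)\le\epsilon$. A lower bound for (7) therefore also applies to this pointwise notion of error.

Relation (1) has type $(2,1)$ and size six. At the other extreme, $C_A(k,n)=0$ for $k>n/r$. Exactness at all $k\ge1$ thus imposes at most $n/r$ homogeneous linear conditions, and it can be achieved with every type for which $N>n/r$.

From now on $s,d\ge1$, and

$$\mu=1+\max(s,d),\qquad \nu=1+\min(s,d),\qquad N=\mu\nu .$$

The letters $c$ and $K$ denote positive constants that depend only on $A,\alpha,\beta$ and may change from line to line. We assume that $N\le c_0n$, where the small constant $c_0$ is chosen last. Then $n$ is large, $\mu\le c_0n$ and $\nu^2\le c_0n$, and (7) is well defined by (5).

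## 4. Accurate recurrence relations for the normalizing sum

**Theorem 1.** *There are $c_0,c,K>0$, depending only on $A,\alpha,\beta$, such that for $s,d\ge1$ and $N\le c_0n$ some relation of type $(s,d)$ has $\varepsilon(p)\le K\nu^{-cN}$.*

We begin by attaching an entire function to every relation. The same function is used in Section 5. Let

$$Q_i(v)=-v\,p_i(-nv-i),\qquad Q(w,v)=\sum_{i=0}^sw^iQ_i(v)=\sum_{i=0}^s\sum_{j=1}^{d+1}\lambda_{ij}w^iv^j. \tag{8}$$

This is a linear bijection between relations and non-zero vectors $(\lambda_{ij})\in\mathbb C^N$. Write $\|\cdot\|$ for the largest modulus of a coefficient of a polynomial. Unless otherwise stated, we scale $p$ so that $\|Q\|=1$.

If $\deg q\le\mu$ and $J\subset[-1,1]$ consists of at least $cn$ consecutive multiples of $1/n$, then

$$\|q\|\le K^\mu\max_J|q|. \tag{9}$$

Indeed, $J$ contains $\mu+1$ equally spaced points with spacing $\gamma\ge c/(2\mu)$, and Lagrange's formula gives $\|q\|\le 4^\mu(\gamma^\mu\mu!)^{-1}\max_J|q|$.

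By (5), the ratios $S(k+i,n)/S(k,n)$ in (7) lie between $K^{-\mu}$ and $K^\mu$. By (9), so does the denominator of (7). Denoting the numerator by $\delta$, we get

$$K^{-\mu}\delta\le\varepsilon(p)\le K^\mu\delta. \tag{10}$$

Put $\Delta=\theta F$, and define

$$R_0=1,\qquad R_{j+1}=\frac F\Delta\Big(\frac{\theta R_j}n-R_j\Big),\qquad R=\sum_{i,j}\lambda_{ij}F^iR_j. \tag{11}$$

**Lemma 1.** *Let $\Gamma$ be a closed contour in $0<|z|<1/e$ that winds once around the origin and avoids the zeros of $F'$. For $k\ge1$,*

$$\sum_ip_i(k)S(k+i,n)=\frac1{2\pi\mathrm i}\oint_\Gamma F^{k-1}F'R\,z^{-n}\,dz. \tag{12}$$

**Proof.** With $D=\frac{F}{nF'}\frac d{dz}$ we have $R_jz^{-n}=D^jz^{-n}$. Integration by parts gives
$$\oint F^{m-1}F'\,Df\,dz=-\frac mn\oint F^{m-1}F'f\,dz .$$
Moreover, $\frac1{2\pi\mathrm i}\oint F^{m-1}F'z^{-n}dz=\frac nmS(m,n)$. The right-hand side of (12) is therefore $\sum_iQ_i(-\frac{k+i}n)\frac n{k+i}S(k+i,n)$, and (8) completes the proof. □

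We may also regard $F$, $\Delta$ and $R$ as rational functions of two independent variables $z$ and $y$, where $y$ stands for $B$:

$$\theta=z\partial_z+(y^3-y^2)\partial_y,\qquad F=y-P(z),\qquad \Delta=y^3-y^2-zP'(z).$$

**Lemma 2.** *There is a non-negative integer $a\le K\mu$, independent of $(\lambda_{ij})$, such that*
$$H(t)=(1-t)^a\,(\Delta^{2\mu}R)\Big(te^{-t},\frac1{1-t}\Big)$$
*is entire. It depends linearly on $(\lambda_{ij})$, and when $\|Q\|=1$,*

$$|H(t)|\le e^{K\mu(1+|t|)}. \tag{13}$$

**Proof.** The functions $G_j=\Delta^{2j}R_j$ satisfy
$$G_{j+1}=F\Big(\frac{\Delta\,\theta G_j}n-\frac{2j}nG_j\,\theta\Delta-\Delta G_j\Big).$$
By induction, for $j\le n$ the function $G_j$ is a polynomial in $z,y$ of degree at most $Kj$, and the moduli of its coefficients sum to at most $K^j$. The same statement with $\mu$ in place of $j$ follows for $\Delta^{2\mu}R$. Take $a$ to be this degree bound. □

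On any fixed compact subset of $\{0<|z|<1/e,\ F'(z)\ne0\}$, the definition of $H$ gives

$$K^{-\mu}|R(z)|\le|H(T(z))|\le K^\mu|R(z)|. \tag{14}$$

**Proof of Theorem 1.** In the annulus $x_\beta\le|z|\le x_\alpha$, the function $F'$ has finitely many zeros, none of them positive. Surround them by small disjoint discs of a fixed radius. For $k\in W$, let $\Gamma_k$ be the circle $|z|=x_{k/n}$, with its arcs inside the discs replaced by arcs of their boundaries. If the discs are small enough, then (4), (5) and continuity yield

$$|F^{k-1}F'z^{-n}|\le K\sqrt n\,S(k,n)\,e^{-cn(\arg z)^2}\qquad(z\in\Gamma_k). \tag{15}$$

By (12), (14) and (15), we have $\delta\le K^\mu\max_{|t|\le1}|H|$.

As there are $N$ coefficients, we can choose $Q$ with $\|Q\|=1$ so that $H$ vanishes to order at least $N-1$ at the origin. Schwarz's lemma on $|t|\le\nu$ and (13) give $\max_{|t|\le1}|H|\le\nu^{1-N}e^{KN}$. By (10), $\varepsilon(p)\le(K_1/\nu)^N$ for a constant $K_1$. This proves the theorem when $\nu\ge K_1^2$.

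For $\nu<K_1^2$ it suffices to achieve $\varepsilon(p)\le Ke^{-c\mu}$. We drop the scaling of $p$ and use Bernstein's approximation theorem: a function that is holomorphic and bounded by a constant on a fixed neighbourhood of a segment is within $Ke^{-cm}$ of a polynomial of degree at most $m$ on a smaller fixed neighbourhood.

Suppose that $s\ge d$. With $u=F/\Delta$ we have $R_2/R_1=\theta u/n-u$. Near $[x_\beta,x_\alpha]$ this is a holomorphic function of $F$, bounded uniformly in $n$. Hence there is a polynomial $q$ of degree at most $s$, with $\|q\|\le K^s$, such that $|R_2+q(F)R_1|\le Ke^{-cs}$ near this segment. Take $Q=v^2+q(w)v$. On the rest of $\Gamma_k$ we have $|R|\le K^s$, so (12) and (15) give
$$\delta\le Ke^{-cs}+K^se^{-cn}.$$
Since $p_0(k)=k/n-q(0)$, the denominator of (7) is at least $c$. The claim follows.

Suppose that $s<d$. Extend $x_\kappa$ holomorphically to a neighbourhood of $[\alpha,\beta]$. For $j=0,1$ and a small fixed $\tau_0$, let
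$$I_j(\kappa)=\int_{-\tau_0}^{\tau_0}F(x_\kappa e^{\mathrm i\tau})^j\exp\Big(n\kappa\log\frac{F(x_\kappa e^{\mathrm i\tau})}{F(x_\kappa)}-\mathrm in\tau\Big)d\tau .$$
The exponent is $-n(\sigma(\kappa)\tau^2+O(|\tau|^3))$, where $\sigma>0$ on $[\alpha,\beta]$. On a small fixed neighbourhood of that segment, Laplace's method gives $|I_0|\asymp n^{-1/2}$ and $I_1=O(n^{-1/2})$. So $I_1/I_0$ is holomorphic and bounded there. By Cauchy's formula and (4), its value at $k/n$ is $S(k+1,n)/S(k,n)+O(e^{-cn})$. Approximate $I_1/I_0$ by a polynomial $q$ of degree at most $d$, and take $p_0(k)=-q(k/n)$, $p_1=1$, and the other $p_i$ zero. Then $\delta\le Ke^{-cd}$, and the denominator of (7) is at least $c$. □

## 5. Minimum error and minimum size with a fixed $n$

**Theorem 2.** *There are $c_0,K>0$, depending only on $A,\alpha,\beta$, such that for $s,d\ge1$ and $N\le c_0n$ every relation of type $(s,d)$ has $\varepsilon(p)\ge\nu^{-KN}$.*

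**Corollary.** *Let $s,d\ge0$. A relation of type $(s,d)$ that is exact on $W$ has size greater than $c_0n/4$. A relation that is exact at all $k\ge1$ exists for every type of size greater than $n/r$.*

The first part follows from the theorem, because raising $s$ and $d$ to at least one multiplies the size by at most four. The second part was noted in Section 3.

To prove the theorem, we show that a small error forces $H$ to be small on a real segment, whereas $H$ cannot be small throughout a disc of radius $K\nu$.

**Lemma 3.** *There are a fixed closed annulus $\Omega\subset\{0<|z|<1/e\}$ without zeros of $F'$ and a fixed non-degenerate closed segment $X\subset\Omega$ of the positive axis such that*
$$\max_X|R|\le\delta+Ke^{-cn}\max_\Omega|R|.$$

**Proof.** Choose $x_0\in(x_\beta,x_\alpha)$ so that $F'\ne0$ on $|z|=x_0$. By (4), the only solution of $F(z)=F(x_0)$ on this circle is $x_0$. Both properties persist in a thin annulus $\Omega=\{x_-\le|z|\le x_+\}$ with $x_\beta<x_-<x_0<x_+<x_\alpha$.

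On $[x_-,x_+]$ the function $F(x)^\alpha/x$ strictly decreases and $F(x)^\beta/x$ strictly increases. For $x$ in a short segment $X$ around $x_0$, we thus have

$$\Big(\frac{F(x_+)}{F(x)}\Big)^\alpha\frac x{x_+}\le e^{-c},\qquad \Big(\frac{F(x_-)}{F(x)}\Big)^\beta\frac x{x_-}\le e^{-c}. \tag{16}$$

If $X$ is short enough, then also $|F-F(x)|\ge c$ on $\partial\Omega$, and by Rouché's theorem $x$ is the only zero of $F-F(x)$ in $\Omega$. Define
$$J_\pm(k)=\frac1{2\pi\mathrm i}\oint_{|z|=x_\pm}\Big(\frac{F(z)}{F(x)}\Big)^k\Big(\frac xz\Big)^n\frac{R(z)F'(z)}{F(z)-F(x)}\,dz .$$
Let $k_1=\min W$ and $k_2=\max W$. The residue theorem gives $R(x)=J_+(k_1)-J_-(k_1)$. By (16), both $|J_+(k_1)|$ and $|J_-(k_2)|$ are at most $Ke^{-cn}\max_\Omega|R|$. By Lemma 1,
$$|J_-(k)-J_-(k-1)|\le\delta\,\frac{x^nS(k,n)}{F(x)^k}\qquad(k\in W).$$
The last fraction is the probability that a random walk from $0$ is at $n$ after $k$ steps, when each step has the generating function $F(xz)/F(x)$. The steps are positive, so these events are disjoint for different $k$. Hence $|J_-(k_2)-J_-(k_1)|\le\delta$, and the claim follows. □

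The next lemma uses the assumption that $E$ is non-empty.

**Lemma 4.** *The polynomial $P$ has a simple complex root $\zeta_*\ne0$.*

**Proof.** Since $P(0)=1$, all roots are non-zero. Let $M=\max E$. If $M\le2$, then $P$ is $1+z$, $1+2z^2$ or $1+z+2z^2$, and all roots are simple.

Otherwise Bertrand's postulate gives a prime $\ell$ with $M/2<\ell<M$. The number $m^m/m!$ is $\ell$-integral for $m\le\ell$, and it has $\ell$-adic valuation $-1$ for $\ell<m\le M$. Let $m_1$ be the least element of $E$ above $\ell$. The Newton polygon of $P$ has an edge from $(0,0)$ to $(m_1,-1)$. So exactly $m_1$ roots, counted with multiplicity, have valuation $1/m_1$. Such a root has at least $m_1$ distinct conjugates over $\mathbb Q_\ell$, all of the same valuation, and is therefore simple. Thus some irreducible factor of $P$ over $\mathbb Q$ occurs only once. □

At $(z,y)=(\zeta_*,0)$ we have $\Delta=-\zeta_*P'(\zeta_*)\ne0$. Consider the initial value problem

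$$\frac{dz}{dw}=\frac z\Delta,\qquad\frac{dy}{dw}=\frac{y^3-y^2}\Delta,\qquad z(0)=\zeta,\quad y(0)=P(\zeta). \tag{17}$$

For a small closed disc $\mathcal D$ centred at $\zeta_*$ and a small $w_0>0$, the solution is holomorphic in $(\zeta,w)$ on a neighbourhood of $\mathcal D\times\{|w|\le w_0\}$. There it satisfies $|\Delta|\ge c$ and $|y|\le1/2$. Let $\mathcal D'$ be the concentric closed disc with one fifth of the radius of $\mathcal D$.

Along the solution, $d/dw=\theta/\Delta$, and so $F=w$. Let $\tilde R(\zeta,w)$ be the value of $R(z,y)$ along the solution. Define $\phi(\zeta,w)$ by $\phi_w=-1/\Delta$ and $\phi(\zeta,0)=0$. Then (11) becomes

$$\tilde R=e^{-n\phi}\sum_iw^iQ_i\Big(\frac wn\partial_w\Big)e^{n\phi}. \tag{18}$$

The function
$$f(\zeta)=\phi_w(\zeta,0)=\frac{-1}{P(\zeta)^3-P(\zeta)^2-\zeta P'(\zeta)}$$
has no zeros. It is not constant, because its denominator has degree $3\deg P>0$.

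**Lemma 5.** *There are fixed points $\zeta_1,\zeta_2,\dots\in\mathcal D'$ such that $|\zeta_l-\zeta_{l'}|\ge c/(ll')$ for $l\ne l'$, and*
$$\max_{|w|\le w_0}|\tilde R(\zeta_l,w)|\le K^\mu\max_{|t|\le Kl}|H(t)|.$$

**Proof.** For large $|t|$, let $\zeta(t)$ be the solution of $P(\zeta)=1/(1-t)$ near $\zeta_*$. Put $\tilde t_l=2\pi\mathrm il+\log(2\pi\mathrm il)-\log\zeta_*$. On $|t-\tilde t_l|\le1$ we have
$$t-\log t+\log\zeta(t)-2\pi\mathrm il=t-\tilde t_l+o(1)\qquad(l\to\infty).$$
By Rouché's theorem, the left-hand side has a zero $t_l$ in this disc for all large $l$. Then $\zeta_l=\zeta(t_l)$ equals $t_le^{-t_l}$.

After discarding finitely many indices and renumbering, we have $\zeta_l\in\mathcal D'$, $|t_l|\le Kl$ and $|t_l-t_{l'}|\ge1$ for $l\ne l'$. It follows that $|P(\zeta_l)-P(\zeta_{l'})|\ge c/(ll')$, which gives the separation.

Now take $\zeta=\zeta_l$ in (17). Since $y=y(0)\exp\int_0^w(y^2-y)\Delta^{-1}dw$, we have $|y|\ge c/l$. Thus $t=1-1/y$ satisfies $1\le|t|\le Kl$. Moreover,
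$$\frac d{dw}\log(te^{-t})=\frac{1-t}t\cdot\frac{y-1}\Delta=\frac1\Delta=\frac d{dw}\log z .$$
So the equality $z=te^{-t}$, which holds at $w=0$, holds for all $|w|\le w_0$. Consequently $\tilde R=\Delta^{-2\mu}y^aH(t)$. □

The following lemma lets us manage with $O(\nu)$ of these points, however large $\mu$ is.

**Lemma 6.** *Let $\Lambda\ge1$ be a constant and $\nu\le\sqrt n/(3\Lambda^2)$. Let $\xi,h_1,h_2,\dots$ be holomorphic on $\mathcal D$, with $|\xi|\le\Lambda$ and $|h_j|\le(\Lambda/\sqrt n)^j$. Assume that $\xi(\mathcal D')$ contains a closed disc $U$ of radius $1/\Lambda$. For a polynomial $q$ of degree at most $\nu$, put*

$$g=q(\xi)+\sum_{j\ge1}h_j\,q^{(j)}(\xi). \tag{19}$$

*Then $\|q\|\le e^{K\nu^2}\max_{l\le K\nu}|g(\zeta_l)|$, where $K$ may depend on $\Lambda$.*

**Proof.** Let $M=\max_U|q|$. Bernstein's inequality for a disc gives $\max_U|q^{(j)}|\le(\Lambda\nu)^jM$. Choose $\zeta\in\mathcal D'$ with $\xi(\zeta)\in U$ and $|q(\xi(\zeta))|=M$. Then
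$$|g(\zeta)|\ge M\Big(1-\sum_{j\ge1}3^{-j}\Big)=M/2 .$$
On $|v|\le\Lambda$, a polynomial of degree at most $\nu$ is bounded by $(2\Lambda^2)^\nu$ times its maximum on $U$. Hence $\|q\|\le(2\Lambda^2)^\nu M$ and $\max_{\mathcal D}|g|\le2(2\Lambda^2)^\nu M$.

Let $g_L$ be the Lagrange interpolant of $g$ at $\zeta_1,\dots,\zeta_L$. Hermite's remainder formula gives
$$|g(\zeta)-g_L(\zeta)|=\Big|\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\prod_{l\le L}\frac{\zeta-\zeta_l}{\omega-\zeta_l}\,\frac{g(\omega)\,d\omega}{\omega-\zeta}\Big|\le\frac54\,2^{-L}\max_{\mathcal D}|g| .$$
This is at most $M/4$ for a suitable $L\le K\nu$. The separation of the nodes now yields
$$M/4\le|g_L(\zeta)|\le L(KL^2)^{L-1}\max_{l\le L}|g(\zeta_l)|,$$
and the claim follows. □

**Lemma 7.** *There are constants $K_2,K$ such that $\max_{|t|\le K_2\nu}|H(t)|\ge e^{-KN}$ whenever $\|Q\|=1$.*

**Proof.** Denote the maximum by $\mathcal H$, with $K_2$ large enough for the applications of Lemmas 5 and 6 below. We use the following consequence of Rouché's theorem: all holomorphic functions sufficiently close to a given non-constant one on $\mathcal D'$ have a common disc in their images of $\mathcal D'$.

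a) Let $s>d$. Fix a small constant $w_1>0$ and any $w$ with $|w|=w_1$. Put $q(v)=Q(w,v)$, which has degree at most $\nu$, and $\xi(\zeta)=w\phi_w(\zeta,w)$. Since $\xi/w=f+O(w_1)$, the set $\xi(\mathcal D')$ contains a disc of a fixed radius. Define $h_j(\zeta)$ by
$$\exp\big(n\phi(\zeta,we^{\sigma/n})-n\phi(\zeta,w)\big)=e^{\sigma\xi}\Big(1+\sum_{j\ge1}h_j\sigma^j\Big).$$
For $|\sigma|\le\sqrt n$ the exponent on the left is $\sigma\xi+O(|\sigma|^2/n)$. Cauchy's estimate therefore gives $|h_j|\le Kn^{-j/2}$.

Apply $q(\partial_\sigma)$ at $\sigma=0$. By (18) the left-hand side becomes $\tilde R(\zeta,w)$, and the right-hand side becomes the function $g$ in (19). Lemmas 5 and 6 yield $\|Q(w,\cdot)\|\le e^{KN}\mathcal H$ for all $|w|=w_1$. Cauchy's estimate in $w$ then gives $1=\|Q\|\le w_1^{-s}e^{KN}\mathcal H$, as required.

b) Let $s\le d$. Fix a small constant $\eta>0$ and any integer $m\in[\eta n,2\eta n]$. Put
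$$q(w)=\sum_{i=0}^sQ_i\Big(\frac{m-i}n\Big)w^i ,$$
which has degree less than $\nu$. Comparing coefficients in (18), we get

$$[w^m]\big(\tilde R\,e^{n\phi}\big)=[w^m]\big(q\,e^{n\phi}\big). \tag{20}$$

Let $\xi(\zeta)$ be the small solution of $\xi\,\phi_w(\zeta,\xi)=m/n$. It is holomorphic on $\mathcal D$, and $\xi=\frac mn(1/f+O(\eta))$. For small $\eta$ we thus have $|\xi|\le\min(1,w_0/2)$, and $\xi(\mathcal D')$ contains a disc of a fixed radius.

We evaluate (20) on the circle $w=\xi e^{\mathrm i\tau}$, $|\tau|\le\pi$. Taylor's formula gives
$$\psi(\tau):=\frac nm\big(\phi(\zeta,\xi e^{\mathrm i\tau})-\phi(\zeta,\xi)\big)-\mathrm i\tau=e^{\mathrm i\tau}-1-\mathrm i\tau+O(\eta\tau^2),$$
with an implied constant independent of $\eta$. As $\cos\tau-1\le-2\tau^2/\pi^2$, we have $\operatorname{Re}\psi\le-\tau^2/6$ for small $\eta$. Therefore
$$I:=\int_{-\pi}^\pi e^{m\psi}d\tau=\frac{2\pi m^me^{-m}}{m!}+O\Big(\int_{-\pi}^\pi m\eta\tau^2e^{-m\tau^2/6}d\tau\Big).$$
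The first term is at least $2m^{-1/2}$, and the second is $O(\eta m^{-1/2})$. We fix $\eta$ so small that $|I|\ge m^{-1/2}$. By Cauchy's formula, (20) says that
$$g(\zeta):=\frac1I\int_{-\pi}^\pi q(\xi e^{\mathrm i\tau})e^{m\psi}d\tau=\frac1I\int_{-\pi}^\pi\tilde R(\zeta,\xi e^{\mathrm i\tau})e^{m\psi}d\tau .$$
The second expression shows that $|g(\zeta)|\le K\max_{|w|\le w_0}|\tilde R(\zeta,w)|$. Expanding $q$ around $\xi$ brings the first expression to the form (19), with
$$|h_j|=\Big|\frac1{j!\,I}\int_{-\pi}^\pi\xi^j(e^{\mathrm i\tau}-1)^je^{m\psi}d\tau\Big|\le m^{-j/2}\int_{-\infty}^\infty e^{|\sigma|-\sigma^2/6}d\sigma .$$
Lemmas 5 and 6 apply and give $|Q_i((m-i)/n)|\le e^{KN}\mathcal H$ for all $i$ and all integers $m\in[\eta n,2\eta n]$. By (9), $1=\|Q\|\le e^{KN}\mathcal H$. □

**Proof of Theorem 2.** Write the real segment $T(X)$ as $[t_0-2\gamma,t_0+2\gamma]$. For $\rho\ge1$ put
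$$\mathcal M(\rho)=\max_{|\omega|=\rho}\big|H\big(t_0+\gamma(\omega+\omega^{-1})\big)\big| .$$
Then $\mathcal M(1)$ is the maximum of $|H|$ on $T(X)$, and for $\rho>1$ the number $\mathcal M(\rho)$ is its maximum on a filled ellipse. By Lemma 7, $H$ is not identically zero. By Hadamard's three circles theorem, $\log\mathcal M$ is a convex function of $\log\rho$.

Choose a constant $\rho_0>1$ whose ellipse contains the unit disc, and hence $T(\Omega)$. Choose $\rho_1=K\nu\ge\rho_0$ whose ellipse contains the disc of Lemma 7. That lemma and (13) give
$$\mathcal M(\rho_1)\ge e^{-KN},\qquad\mathcal M(e\rho_1)\le e^{KN}.$$
By convexity, the slope of $\log\mathcal M$ to the left of $\log\rho_1$ is at most $2KN$. After enlarging $K$, we have

$$\mathcal M(\rho)\le\rho^{KN}\mathcal M(1)\qquad(1\le\rho\le\rho_1). \tag{21}$$

Lemma 3, (14) and (21) now imply
$$\mathcal M(1)\le K^\mu\delta+K^\mu e^{-cn}\rho_0^{KN}\mathcal M(1).$$
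If $c_0$ is small enough, the last term is at most $\mathcal M(1)/2$. Using (21) at $\rho_1$, we conclude that
$$\delta\ge\tfrac12K^{-\mu}\mathcal M(1)\ge\tfrac12K^{-\mu}\rho_1^{-KN}e^{-KN}.$$
Since $\rho_1\le K\nu$ and $\nu\ge2$, the theorem follows from (10). □

## 6. Discussion

Excluding the empty cluster changes the generating function $B$ by a constant. Excluding finitely many further sizes changes it by a polynomial with a simple root, and that root produces the points of Lemma 5. This explains why the restriction made in [2] preserves a short recurrence, whereas excluding singletons as well destroys it.

Theorems 1 and 2 also give the price of accuracy. For $2\le b\le cn$, the least size of a relation with error at most $2^{-b}$ is $\Theta(b/\log b)$, uniformly in $n$, and this order is reached with $s=d$. If the order is kept at two as in (1), the least size is $\Theta(b)$. Theorem 1 concerns the error (7). It does not assert a small pointwise relative error at every $k$, or numerical stability when the relation is iterated.

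The lower bound concerns homogeneous linear relations with polynomial coefficients and a fixed $n$. It does not bound the running time of general algorithms. Indeed, the power projection algorithm of Kinoshita and Li [10] computes all the numbers $S(k,n)$, $k\le n$, in $O(n\log^2n)$ arithmetic operations over $\mathbb C$. We have not determined the best constant in the Corollary.

## References

[1] P. Kontkanen, P. Myllymäki, A linear-time algorithm for computing the multinomial stochastic complexity, Information Processing Letters 103 (2007) 227–233.

[2] P. Luosto, P. Kontkanen, K. Luosto, The normalized maximum likelihood distribution of the multinomial model class with positive maximum likelihood parameters, University of Helsinki, 2012, http://hdl.handle.net/10138/35373.

[3] D. Nicorici, O. Yli-Harja, J. Astola, Stochastic complexity of vectors containing cluster structure, Proc. NSIP 2007, 164–169; arXiv:2609.00084.

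[4] T. Mononen, P. Myllymäki, On recurrence formulas for computing the stochastic complexity, Proc. International Symposium on Information Theory and its Applications, 2008.

[5] P. Flajolet, S. Gerhold, B. Salvy, On the non-holonomic character of logarithms, powers, and the $n$th prime function, Electronic Journal of Combinatorics 11(2) (2005) A2.

[6] S. Chen, M. Kauers, Order-degree curves for hypergeometric creative telescoping, Proc. ISSAC 2012.

[7] R. Tijdeman, On the number of zeros of general exponential polynomials, Indagationes Mathematicae 33 (1971) 1–7.

[8] D. Coman, E. A. Poletsky, Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$, Proceedings of the American Mathematical Society 131 (2003) 879–887.

[9] P. Flajolet, R. Sedgewick, Analytic Combinatorics, Cambridge University Press, 2009.

[10] Y. Kinoshita, B. Li, Power series composition in near-linear time, Proc. FOCS 2024; arXiv:2404.05177.
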